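\documentclass[11pt,reqno]{amsart}

\usepackage[left=1in, right=1in, top=1.3in, bottom=1.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=black, citecolor=black, urlcolor=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[Large deviations for the norm of sparse i.i.d. matrices]{A short proof of large deviations for the norm of sparse i.i.d. matrices with Weibull tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an $n\times n$ matrix of i.i.d. weights with tails $e^{-(1+o(1))t^{\alpha}}$, $\alpha>0$, and keep each entry independently with probability $d/n$, where $d>0$ is fixed. We give a short, self-contained proof of H.~Han's upper and lower tail large deviation theorems for the largest singular value of this matrix. One argument covers both tails and all values of $\alpha$. A deterministic inequality bounds the operator norm of a sparse matrix by the Euclidean norm of the entries that meet a small tree in its bipartite graph. A Chernoff bound for each tree and Harris' inequality then give the result. No truncation of the weights and no earlier spectral large deviation estimate is needed. Rectangular matrices with comparable side lengths are covered as well.
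\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Main results}\label{sec:main}

In a random network of constant average degree, the top of the spectrum comes from small exceptional pieces, such as a vertex with many neighbors or an edge with a large weight. For undirected Erd\H{o}s--R\'enyi graphs and networks, this picture was made precise at the level of large deviations in \cite{bbg21,gn22,ghn22}. Han \cite{han24} obtained the corresponding theorems for the largest singular value of directed networks. His proof converts the directed network into an undirected one and then draws on the structural and spectral estimates of those three papers, with separate arguments for light and heavy tails.

Here we prove Han's theorems directly. Apart from textbook inequalities and Cayley's formula for the number of trees, the only outside input is Harris' correlation inequality.

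Fix $d>0$ and put $p=d/n$. Let $X$ be an $n\times n$ matrix of i.i.d. Bernoulli variables with mean $p$, that is, the adjacency matrix of the Erd\H{o}s--R\'enyi digraph with loops allowed. Let $Y$ be an independent $n\times n$ matrix of i.i.d. copies of a real random variable $W$, whose law does not depend on $n$. We study the largest singular value $\|Z\|$ of the matrix
\[
Z=(X_{ij}Y_{ij})_{1\le i,j\le n}.
\]
Throughout the paper, $W$ has Weibull tails in the following sense.

\begin{definition}\label{def:weibull}
We say that $W$ has \emph{Weibull tails with shape parameter} $\alpha>0$ if
\begin{equation}\label{eq:tail}
\PP(|W|>t)=e^{-(1+o(1))t^{\alpha}}\qquad\text{as }t\to\infty .
\end{equation}
\end{definition}

The hypothesis of \cite{han24} is that $C_1e^{-t^\alpha}\le \PP(|W|\ge t)\le C_2e^{-t^\alpha}$ for $t\ge1$, and that $W$ has mean zero and variance one. This implies \eqref{eq:tail}. We make no assumption on the mean or the variance. The next six statements are those of \cite[Section 1.1]{han24}, under the weaker hypothesis \eqref{eq:tail}.

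\subsubsection{Light-tailed case, $\alpha>2$}
In this range the relevant scale is
\begin{equation}\label{eq:light}
\lambda_\alpha^{\mathrm{light}}:=2^{\frac1\alpha}\alpha^{-\frac12}(\alpha-2)^{\frac12-\frac1\alpha}\,
\frac{(\log n)^{\frac12}}{(\log\log n)^{\frac12-\frac1\alpha}} .
\end{equation}

\begin{theorem}\label{thm:lu}
If $\alpha>2$ and $\delta>0$, then
\[
\lim_{n\to\infty}-\frac{\log\PP\big(\|Z\|\ge(1+\delta)\lambda_\alpha^{\mathrm{light}}\big)}{\log n}=(1+\delta)^2-1 .
\]
\end{theorem}

\begin{theorem}\label{thm:ll}
If $\alpha>2$ and $0<\delta<1$, then
\[
\lim_{n\to\infty}\frac1{\log n}\log\log\frac1{\PP\big(\|Z\|\le(1-\delta)\lambda_\alpha^{\mathrm{light}}\big)}=1-(1-\delta)^2 .
\]
\end{theorem}

\begin{corollary}\label{cor:l}
If $\alpha>2$, then $\|Z\|/\lambda_\alpha^{\mathrm{light}}\to1$ in probability.
\end{corollary}

\subsubsection{Heavy-tailed case, $0<\alpha\le2$}
Now the scale is $\lambda_\alpha^{\mathrm{heavy}}:=(\log n)^{1/\alpha}$.

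\begin{theorem}\label{thm:hu}
If $0<\alpha\le2$ and $\delta>0$, then
\[
\lim_{n\to\infty}-\frac{\log\PP\big(\|Z\|\ge(1+\delta)\lambda_\alpha^{\mathrm{heavy}}\big)}{\log n}=(1+\delta)^\alpha-1 .
\]
\end{theorem}

\begin{theorem}\label{thm:hl}
If $0<\alpha\le2$ and $0<\delta<1$, then
\[
\lim_{n\to\infty}\frac1{\log n}\log\log\frac1{\PP\big(\|Z\|\le(1-\delta)\lambda_\alpha^{\mathrm{heavy}}\big)}=1-(1-\delta)^\alpha .
\]
\end{theorem}

\begin{corollary}\label{cor:h}
If $0<\alpha\le2$, then $\|Z\|/\lambda_\alpha^{\mathrm{heavy}}\to1$ in probability.
\end{corollary}

\subsubsection{Both cases together}
Set
\[
\beta:=\min\{\alpha,2\},\qquad
\lambda=\lambda(n):=\begin{cases}\lambda_\alpha^{\mathrm{light}}&\text{if }\alpha>2,\\ \lambda_\alpha^{\mathrm{heavy}}&\text{if }0<\alpha\le2.\end{cases}
\]
All of the above follows from one estimate for the distribution function of $\|Z\|$, and this is the estimate we prove.

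\begin{theorem}\label{thm:main}
Suppose that $W$ satisfies \eqref{eq:tail} for some $\alpha>0$. For each fixed $x>0$,
\begin{equation}\label{eq:main}
\PP(\|Z\|\le x\lambda)=\exp\big(-n^{1-x^\beta+o(1)}\big)\qquad\text{as }n\to\infty .
\end{equation}
The $o(1)$ term is uniform for $d$ in a compact subset of $(0,\infty)$.
\end{theorem}

\subsection{Extension to rectangular matrices}

As in \cite[Section 1.2]{han24}, a rectangular matrix can be placed between two square ones.

\begin{theorem}\label{thm:rect}
Let $A$ be an $m\times n$ matrix whose entries are i.i.d. with the law of $Z_{11}$, so that $p=d/n$. If $m/n\to\gamma\in(0,\infty)$, then \eqref{eq:main} and the six statements preceding it hold with $A$ in place of $Z$.
\end{theorem}

\begin{proof}
Put $n_-=\min\{m,n\}$ and $n_+=\max\{m,n\}$. Complete $A$ to an $n_+\times n_+$ matrix $Z_+$ with i.i.d. entries, and let $Z_-$ be its upper left $n_-\times n_-$ corner. Deleting rows or columns cannot increase the norm, so $\|Z_-\|\le\|A\|\le\|Z_+\|$. Since $\lambda(n_\pm)/\lambda(n)\to1$, for $0<x'<x<x''$ and large $n$ we have
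\[
\PP\big(\|Z_+\|\le x'\lambda(n_+)\big)\le\PP\big(\|A\|\le x\lambda(n)\big)\le\PP\big(\|Z_-\|\le x''\lambda(n_-)\big).
\]
Apply Theorem \ref{thm:main} to $Z_\pm$, with $dn_\pm/n$ in place of $d$, and let $x',x''\to x$. This gives \eqref{eq:main} for $A$. The other statements are deduced from \eqref{eq:main} alone in Section \ref{sec:tails}.
\end{proof}

\subsection{Related results}

\subsubsection{Hermitian matrices}
Krivelevich and Sudakov \cite{ks03} showed that the largest eigenvalue of an Erd\H{o}s--R\'enyi graph of constant average degree is asymptotic to the square root of its maximum degree. Bhattacharya, Bhattacharya and Ganguly \cite{bbg21} found the upper and lower tail large deviations. Gaussian weights were treated by Ganguly and Nam \cite{gn22}, and Weibull weights by Ganguly, Hiesmayr and Nam \cite{ghn22}, where the two scales above appear. For $1<\alpha\le2$ the Hermitian upper tail involves an optimization over cliques. We do not reprove any of these Hermitian results. For sparse Wigner matrices with $np\gg\log n$, see Augeri and Basak \cite{ab23}.

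Three ideas from this literature reappear below. Separating the vertices of high degree from the rest of the graph is the strategy of \cite{ks03}. Bounding the norm of a component by its Frobenius norm, after discarding a spectrally negligible part, is central to \cite{gn22}. A correlation inequality gives the lower bound on the lower tail in \cite{bbg21}.

\subsubsection{Non-Hermitian matrices}
Seginer \cite{seg00} proved that the expected norm of a matrix with centered i.i.d. entries is comparable, up to a constant factor, to the expected largest Euclidean norm of a row or column. The theorems above require the sharp constant. Bounds on the spectral radius of sparse matrices are given in \cite{bbk20}.

The closest work is \cite{han24}, which contains the only earlier proof of these theorems that we know. Two of its ingredients are retained. The first is the bipartite graph of a matrix, which is the vertex splitting in Han's clique reduction. The second is the use of a single row or column to make the norm large, with the optimal number of nonzero entries found in \cite{ghn22}. We also use a weighted form of a known bound on the spectral radius of a graph that can be oriented with small outdegrees; see Hayes \cite{hay06}.

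What we add is the reduction to small trees in Proposition \ref{prop:tree}, together with an exponential moment estimate for these trees that works for every $\alpha$.

\subsection{Notations}

We abbreviate
\[
L:=\log n,\qquad \ell:=\log\log n,
\]
and take $n$ to be large. Asymptotic estimates may depend on the law of $W$ and on fixed parameters such as $x$. They are all uniform for $d$ in a compact subset of $(0,\infty)$.

Let $K_{n,n}$ be the complete bipartite graph on the set $V$ consisting of the \emph{row vertices} $1_+,\dots,n_+$ and the \emph{column vertices} $1_-,\dots,n_-$. For a real $n\times n$ matrix $A=(a_{ij})$, let $G(A)$ be the graph on $V$ that has an edge $i_+j_-$, of weight $a_{ij}$, whenever $a_{ij}\ne0$. We also write $a_{uv}$ for the weight of an edge $uv$. The \emph{mass} of a set $S\subseteq V$ is
\[
w_A(S):=\sum_{(i,j):\ i_+\in S\text{ or }j_-\in S}a_{ij}^2 .
\]
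The mass $w_A(v)$ of one vertex is thus the squared norm of a row or a column. Since an edge has two endpoints,
\begin{equation}\label{eq:half}
w_A(S)\ge\frac12\sum_{v\in S}w_A(v).
\end{equation}
For a tree $T\subseteq K_{n,n}$, we write $|T|$ for its number of vertices and $w_A(T)$ for the mass of its vertex set. This mass includes every edge that meets $T$, whether or not it belongs to $T$. A single vertex counts as a tree.

\subsection{Organization}

Section \ref{sec:overview} outlines the argument. Section \ref{sec:graphs} shows that $G(Z)$ has no dense subgraph and proves the deterministic norm bound. Section \ref{sec:proof} proves Theorem \ref{thm:main} and deduces the other statements of Section \ref{sec:main}. Two short computations with Weibull tails are given in Section \ref{sec:appendix}; no other part of the proof of Theorem \ref{thm:main} distinguishes $\alpha>2$ from $\alpha\le2$.

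\section{Overview of proof}\label{sec:overview}

\subsection{Reduction to small trees}
Call a vertex a hub if its row or column has a norm that is not small. In a graph without dense subgraphs, the edges that avoid all hubs form a matrix of small norm. In a connected component of the remaining edges, any hub can be joined to the others in steps of length at most two. So either a small tree collects many hubs, and therefore has large mass, or a small tree collects all the hubs of the component, and its mass bounds the squared Frobenius norm of that component. It follows that $\|Z\|^2$ is at most $1+o(1)$ times the largest mass of a tree with $O(\ell^2)$ vertices.

\subsection{Light- and heavy-tailed weights}
A given row has norm above $x\lambda$ with probability at least $n^{-x^\beta+o(1)}$, and the $n$ rows are independent. This gives one half of \eqref{eq:main}.

For the other half, note that $G(Z)$ contains on average at most $n^{1+o(1)}$ small trees. Each has mass above $x^2\lambda^2$ with probability at most $n^{-x^\beta+o(1)}$, by a Chernoff bound based on the inequality
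\[
L\,(|z|/\lambda)^\beta\le|z|^\alpha+\ell ,
\]
which holds for both definitions of $\lambda$. Harris' inequality then bounds from below the probability that no such tree exists. This works equally well for $x<1$ and for $x>1$.

\section{Properties of sparse bipartite graphs}\label{sec:graphs}

\subsection{Structure of the random graph}

Let $D$ be a positive integer. We call a graph \emph{$D$-sparse} if every nonempty set $S$ of vertices spans fewer than $D|S|$ edges. The following standard first moment bound is the only structural information we need.

\begin{lemma}\label{lem:sparse}
If $D\ge\max\{2,8ed\}$, then $G(Z)$ fails to be $D$-sparse with probability at most $n^{2-D}$.
\end{lemma}

\begin{proof}
Edges are present independently, each with probability at most $p$. The probability that some set of $s$ vertices spans at least $Ds$ edges is therefore at most
\[
\binom{2n}{s}\binom{s^2}{Ds}p^{Ds}
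\le\left[\frac{2en}{s}\Big(\frac{eds}{Dn}\Big)^{D}\right]^s
=\left[\frac{2e^2d}{D}\Big(\frac{eds}{Dn}\Big)^{D-1}\right]^s
\le\Big(\frac{s}{8n}\Big)^{(D-1)s}.
\]
The function $s\mapsto(s/8n)^s$ decreases on $[1,2n]$. Hence the sum over $1\le s\le2n$ is at most $2n(8n)^{1-D}\le n^{2-D}$.
\end{proof}

\subsection{Spectral properties of sparse networks}

In this subsection $A$ is a deterministic real $n\times n$ matrix. We start with the weighted orientation bound (compare \cite{hay06}).

\begin{lemma}\label{lem:orient}
If $G(A)$ is $D$-sparse and every row and column of $A$ has Euclidean norm at most $R$, then $\|A\|\le\sqrt{8D}\,R$.
\end{lemma}

\begin{proof}
Every nonempty subgraph of $G(A)$ has a vertex of degree less than $2D$. Delete such vertices one at a time, and orient each edge away from the endpoint that is deleted first. All outdegrees are then less than $2D$.

Given unit vectors $g,h\in\mathbb R^n$, define $f$ on $V$ by $f(i_+)=|g_i|$ and $f(j_-)=|h_j|$, so that $\sum_vf(v)^2=2$. Summing over oriented edges and using the Cauchy--Schwarz inequality,
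\[
|\langle g,Ah\rangle|\le\sum_{u\to v}f(u)\,|a_{uv}|\,f(v)
\le\Big(\sum_{u\to v}f(u)^2\Big)^{\frac12}\Big(\sum_{u\to v}a_{uv}^2f(v)^2\Big)^{\frac12}
\le(4D)^{\frac12}(2R^2)^{\frac12}.\qedhere
\]
\end{proof}

Replacing single vertices by small trees brings the constant close to $1$.

\begin{proposition}\label{prop:tree}
Let $M>0$. Suppose that $G(A)$ is $D$-sparse, and that $w_A(T)\le M^2$ for every tree $T\subseteq G(A)$ with $|T|\le2D^2$. Then
\[
\|A\|\le\Big(1+\frac4{\sqrt D}\Big)M .
\]
\end{proposition}

\begin{proof}
Call $v\in V$ a \emph{hub} if $w_A(v)>2M^2/D^2$. Write $A=A'+A''$, where $A'$ keeps the edges that meet a hub and $A''$ keeps the others. Every row and column of $A''$ has norm at most $\sqrt2M/D$, and $G(A'')$ is $D$-sparse. Lemma \ref{lem:orient} gives $\|A''\|\le4M/\sqrt D$.

It remains to show that $\|A'\|\le M$. Up to permutations of rows and columns, $A'$ is block diagonal, with blocks $A'_C$ indexed by the connected components $C$ of $G(A')$. Fix a component $C$ with at least one edge, and let $h\ge1$ be its number of hubs.

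We claim that for each $k\le h$ there is a tree $T_k\subseteq C$ with exactly $k$ hubs and at most $2k-1$ vertices. Let $T_1$ be a single hub. Given $T_k$ with $k<h$, take a shortest path in $C$ from $T_k$ to a hub outside $T_k$. By minimality, its interior vertices lie outside $T_k$ and are not hubs. Since every edge of $C$ meets a hub, there is at most one interior vertex. Attaching the path to $T_k$ gives $T_{k+1}$, and the claim follows.

If $h\ge D^2$, then \eqref{eq:half} gives $w_A(T_{D^2})>M^2$, contrary to the hypothesis. So $h<D^2$, and the hypothesis applies to $T_h$. This tree contains every hub of $C$, and hence meets every edge of $C$. Bounding the operator norm by the Frobenius norm,
\[
\|A'_C\|^2\le\sum_{uv\in E(C)}a_{uv}^2\le w_A(T_h)\le M^2 .\qedhere
\]
\end{proof}

\section{Light- and heavy-tailed weights}\label{sec:proof}

Fix $\alpha>0$ and $x>0$. We prove the two inequalities in \eqref{eq:main}, and then read off the tail estimates.

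\subsection{Upper bound for the distribution function}

Let $q$ be the probability that a given row of $Z$ has Euclidean norm greater than $x\lambda$. Lemma \ref{lem:row} shows that $q\ge n^{-x^\beta+o(1)}$. The rows are independent and each has norm at most $\|Z\|$, so
\[
\PP(\|Z\|\le x\lambda)\le(1-q)^n\le e^{-nq}\le\exp\big(-n^{1-x^\beta+o(1)}\big).
\]

\subsection{Lower bound for the distribution function}

Fix $0<y<x$ and put $D:=\lceil\ell\rceil$. Let $\mathcal S$ be the event that $G(Z)$ is $D$-sparse. Let $\mathcal T$ be the set of trees $T\subseteq K_{n,n}$ with $|T|\le2D^2$, and for $T\in\mathcal T$ define
\[
\mathcal B_T:=\big\{T\subseteq G(Z)\ \text{ and }\ w_Z(T)>y^2\lambda^2\big\}.
\]
For large $n$ we have $(1+4/\sqrt D)y\le x$. Proposition \ref{prop:tree} with $M=y\lambda$ then gives
\begin{equation}\label{eq:inclusion}
\mathcal S\cap\bigcap_{T\in\mathcal T}\mathcal B_T^c\subseteq\{\|Z\|\le x\lambda\}.
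\end{equation}

\begin{lemma}\label{lem:chernoff}
Uniformly over $T\in\mathcal T$, we have $\PP(\mathcal B_T)\le n^{1-|T|-y^\beta+o(1)}$.
\end{lemma}

\begin{proof}
Fix $0<\theta<1$ and set $\varphi(z):=\exp\big(\theta L(|z|/\lambda)^\beta\big)$. By Lemma \ref{lem:young},
\[
\mu:=\EE\varphi(W)\le L^\theta\,\EE e^{\theta|W|^\alpha}=O(L^\theta),
\]
where the last expectation is finite by \eqref{eq:tail}. Moreover,
\[
\EE\big[\varphi(Z_{ij})\mathbf 1_{Z_{ij}\ne0}\big]\le p\mu,\qquad \EE\varphi(Z_{ij})\le1+p\mu .
\]
Let $s=|T|$, and let $F$ be the set of pairs $(i,j)$ such that $i_+$ or $j_-$ is a vertex of $T$. Then $|F|\le sn$, and $F$ includes the $s-1$ edges of $T$. Since $\beta\le2$, on the event $\mathcal B_T$ we have
\[
\sum_{(i,j)\in F}|Z_{ij}|^\beta\ge\Big(\sum_{(i,j)\in F}Z_{ij}^2\Big)^{\beta/2}>(y\lambda)^\beta,
\qquad\text{and so}\qquad\prod_{(i,j)\in F}\varphi(Z_{ij})>n^{\theta y^\beta}.
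\]
Markov's inequality and independence now yield
\[
\PP(\mathcal B_T)\le n^{-\theta y^\beta}\,\EE\Big[\mathbf 1_{T\subseteq G(Z)}\prod_{(i,j)\in F}\varphi(Z_{ij})\Big]
\le n^{-\theta y^\beta}(p\mu)^{s-1}(1+p\mu)^{sn}
\le n^{1-s-\theta y^\beta}e^{2sd\mu}.
\]
Uniformly in $T$, we have $s\mu=O(\ell^2L^\theta)=o(L)$, so the last factor is $n^{o(1)}$. Since $\theta<1$ was arbitrary, the lemma follows.
\end{proof}

By Cayley's formula, $K_{n,n}$ contains at most $\binom{2n}{s}s^{s-2}\le(2en)^s$ trees with $s$ vertices. As $D^2=o(L)$, Lemma \ref{lem:chernoff} gives
\begin{equation}\label{eq:sum}
\sum_{T\in\mathcal T}\PP(\mathcal B_T)\le2D^2(2e)^{2D^2}\,n^{1-y^\beta+o(1)}=n^{1-y^\beta+o(1)} .
\end{equation}

We now use Harris' inequality (\cite{har60}; see \cite[Theorem 2.15]{blm13} for this form): \emph{if finitely many events are determined by independent real random variables $\xi_1,\dots,\xi_N$, and the indicator of each event is nonincreasing in every $\xi_i$, then the probability of their intersection is at least the product of their probabilities.}

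The events $\mathcal S$ and $\mathcal B_T^c$ are of this kind with respect to the variables $|Z_{ij}|$. For large $n$ each of them has probability at least $\frac12$, by Lemmas \ref{lem:sparse} and \ref{lem:chernoff}. Since $1-u\ge e^{-2u}$ for $0\le u\le\frac12$, it follows from \eqref{eq:inclusion} that
\[
\PP(\|Z\|\le x\lambda)\ge\PP(\mathcal S)\prod_{T\in\mathcal T}\PP(\mathcal B_T^c)
\ge\exp\Big(-2\PP(\mathcal S^c)-2\sum_{T\in\mathcal T}\PP(\mathcal B_T)\Big)
\ge\exp\big(-n^{1-y^\beta+o(1)}\big).
\]
In the last step we used \eqref{eq:sum} and the bound $\PP(\mathcal S^c)\le n^{2-D}$, in which $D\to\infty$. Letting $y\uparrow x$ completes the proof of Theorem \ref{thm:main}.\qed

\subsection{Upper and lower tail estimates}\label{sec:tails}

Theorems \ref{thm:ll} and \ref{thm:hl} are \eqref{eq:main} with $x=1-\delta$. For $x>1$ the quantity $n^{1-x^\beta+o(1)}$ tends to zero, so \eqref{eq:main} gives
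\[
\PP(\|Z\|>x\lambda)=1-\exp\big(-n^{1-x^\beta+o(1)}\big)=n^{1-x^\beta+o(1)} .
\]
For $1<x'<x$, the probability $\PP(\|Z\|\ge x\lambda)$ lies between $\PP(\|Z\|>x\lambda)$ and $\PP(\|Z\|>x'\lambda)$. Taking $x=1+\delta$ and letting $x'\uparrow x$ proves Theorems \ref{thm:lu} and \ref{thm:hu}. Finally, the right side of \eqref{eq:main} tends to $0$ if $x<1$ and to $1$ if $x>1$, which proves Corollaries \ref{cor:l} and \ref{cor:h}.\qed

\section{Appendix}\label{sec:appendix}

\subsection{A pointwise inequality}

The first lemma accounts for the constant in \eqref{eq:light}.

\begin{lemma}\label{lem:young}
For all $\alpha>0$, $n\ge3$ and $z\ge0$,
\[
L\,(z/\lambda)^\beta\le z^\alpha+\ell .
\]
If $\alpha>2$, equality holds at $z=t_*:=\big(2\ell/(\alpha-2)\big)^{1/\alpha}$.
\end{lemma}

\begin{proof}
If $\alpha\le2$, the left side equals $z^\alpha$. If $\alpha>2$, then \eqref{eq:light} can be rewritten as $L/\lambda^2=\frac\alpha2t_*^{\alpha-2}$. By the weighted arithmetic--geometric mean inequality,
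\[
\frac{Lz^2}{\lambda^2}=\frac\alpha2\,z^2t_*^{\alpha-2}
\le\frac\alpha2\Big(\frac2\alpha z^\alpha+\frac{\alpha-2}\alpha t_*^\alpha\Big)=z^\alpha+\ell ,
\]
with equality when $z=t_*$.
\end{proof}

\subsection{A tail estimate for one row}

\begin{lemma}\label{lem:row}
For each fixed $x>0$,
\[
\PP\Big(\sum_{j=1}^nZ_{1j}^2>x^2\lambda^2\Big)\ge n^{-x^\beta+o(1)} .
\]
\end{lemma}

\begin{proof}
If $\alpha\le2$, take $t=x\lambda$ and $r=1$. If $\alpha>2$, take $t=t_*$ and $r=\lceil x^2\lambda^2/t^2\rceil$; in this case $t^\alpha+\ell=Lt^2/\lambda^2$ by Lemma \ref{lem:young}, and $t^\alpha=O(\ell)$. With either choice,
\[
t\to\infty,\qquad rt^2\ge x^2\lambda^2,\qquad r(t^\alpha+\ell)=x^\beta L+O(\ell).
\]
In particular $r=O(L/\ell)$, so $\log r\le\ell$ for large $n$.

The event in the lemma occurs if exactly $r$ entries of the row exceed $t$ in absolute value. Each entry does so with probability $\pi=p\,\PP(|W|>t)\le p$, and $n\pi=e^{-(1+o(1))t^\alpha}$ by \eqref{eq:tail}. Since $(1-p)^n$ is bounded away from zero, the probability in question is at least
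\[
\binom nr\pi^r(1-\pi)^{n-r}\ge\Big(\frac{n\pi}r\Big)^r(1-p)^n
\ge\exp\big(-(1+o(1))\,r(t^\alpha+\ell)\big)=n^{-x^\beta+o(1)} .\qedhere
\]
\end{proof}

\end{document}
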